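\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mult}{\operatorname{mult}}
\newcommand{\eps}{\varepsilon}

\title{Multiplicities of the Critical Points\\ of Gaussian Mixture Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how degenerate a critical point of a finite Gaussian mixture can be. The singularities that occur are exactly those with finite Milnor number. For $k$ components in dimension $d\ge k^2$, the largest Milnor number is $d^{\Theta(k)}$. For homoscedastic mixtures, its maximum over all dimensions lies between $2^{k-1}$ and $2^{O(k\log k)}$. The upper bounds come from a general multiplicity estimate that avoids the factor $2^{k(k-1)/2}$ of fewnomial theory.
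\end{abstract}

\section{Introduction}

Modal clustering and kernel smoothing both lead to the critical points of Gaussian mixtures
\begin{equation}\label{eq:mixture}
f(x)=\sum_{i=1}^k w_i\det(\Sigma_i)^{-1/2}
\exp\bigl(-(x-\mu_i)^\top\Sigma_i^{-1}(x-\mu_i)/2\bigr),\qquad x\in\R^d,
\end{equation}
with $w_i>0$, $\mu_i\in\R^d$ and $\Sigma_i\succ0$. We do not normalize the weights. The mixture is homoscedastic if all the $\Sigma_i$ are equal.

\citet{AEH} and \citet{Nguyen} bounded the number of nondegenerate critical points by the fewnomial method of \citet{Khov}. Using a theorem of \citet{Ax}, \citet{Wang} showed that the entire critical set is finite in the homoscedastic case. \citet{Okuno} and \citet{AR} extended this to arbitrary covariances.

These theorems make every critical point isolated in $\R^d$, but they leave its shape open. The usual measure of degeneracy is the \emph{multiplicity}, or Milnor number,
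\[
\mult(f,x^*)=\dim_\C\mathcal O_{x^*}/(\partial_1f,\dots,\partial_df),
\]
where $\mathcal O_{x^*}$ is the ring of holomorphic germs at $x^*$. It counts the complex critical points that have merged at $x^*$. It can be infinite at an isolated real critical point, as it is for $-(x_1^2+x_2^2)^2$. We ask which singularities a Gaussian mixture can have, and how large a multiplicity $k$ components can produce. The nearest study of mixtures that we know of is \citet{Kabata}, on the singularities of the map formed by two bivariate normal densities.

\subsection{Main results}

The first question has an exact answer.

\begin{theorem}[Singularities that occur]\label{thm:which}
Every critical point of a mixture \eqref{eq:mixture} has finite multiplicity. Conversely, every real-analytic germ with a critical point of finite multiplicity is, up to an additive constant and an analytic change of coordinates, the germ of a homoscedastic mixture.
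\end{theorem}

Let $M(d,k)$ be the supremum of the multiplicities for $k$ components in $\R^d$. Let $M_{\mathrm{hom}}(k)$ be the supremum for $k$ homoscedastic components in any dimension. Our main result is the following.

\begin{theorem}[Largest multiplicity]\label{thm:size}
For all $k\ge2$ and $d\ge1$,
\[
\bigl(2\lfloor d/k\rfloor+1\bigr)^{k-1}\le M(d,k)\le(10k^8d)^{2k-2},
\qquad
2^{k-1}\le M_{\mathrm{hom}}(k)\le(4k^8)^{2k-2}.
\]
The lower bound on $M(d,k)$ holds even if only modes are considered. In particular, $d^{(k-1)/2}\le M(d,k)\le d^{14(k-1)}$ whenever $d\ge k^2$.
\end{theorem}

This makes the isolation of critical points quantitative. If $m=\mult(f,x^*)$, then the $m$th power of the maximal ideal lies in $(\partial_1f,\dots,\partial_df)$, so
\[
|\nabla f(x)|\ge c\,|x-x^*|^m\qquad\text{near }x^*
\]
for some $c>0$. At a mode, following the direction of steepest ascent from $x$ for a length $|x-x^*|/2$ then gives $f(x^*)-f(x)\ge c'|x-x^*|^{m+1}$. Moreover, a small change of the parameters splits $x^*$ into at most $m$ critical points.

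The upper bounds follow from an estimate that is not specific to mixtures.

\begin{theorem}[Maps with a rational Jacobian matrix]\label{thm:general}
Let $\Phi:(\C^n,0)\to(\C^n,0)$ be a holomorphic germ with an isolated zero. Suppose that $\Delta$ and all entries of $\Delta\cdot D\Phi$ are polynomials of degree at most $\delta$, with $\Delta(0)\ne0$. Then
\[
\dim_\C\mathcal O_0/(\Phi_1,\dots,\Phi_n)\le\bigl(2(n+1)^7(\delta+n)\bigr)^{2n}.
\]
\end{theorem}

\begin{remark}\label{rem:pfaff}
The best earlier tool that we know of is the Pfaffian multiplicity bound of \citet{Gab}. Applied to the system \eqref{eq:Phi} below, with the chain $1/\det A,e^{R_1},\dots,e^{R_{k-1}}$, it gives $2^{k(k-1)/2}(3k(d+1))^k$. This is smaller than our bound when $d$ is exponentially large in $k$, but its logarithm is at least quadratic in $k$. The reason is that the transcendental equations are eliminated one at a time, and each elimination doubles a degree. The Noetherian bound of \citet{GK} does not remove this growth when the number of variables increases with $k$. We instead replace all the equations at once by a polynomial map of the same topological degree.
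\end{remark}

\begin{remark}
Theorem~\ref{thm:general} also applies to sparse systems. Take an isolated solution in $(\C^*)^n$ of $n$ polynomial equations with $\tau$ monomials in total. Use the monomials as coordinates $z_1,\dots,z_\tau$. Near the solution, the system becomes $\tau-n$ affine equations in the $\log z_i$ on a linear space of dimension $\tau-n$. Taking $\Delta=z_1\cdots z_\tau$ bounds the multiplicity by $(4\tau^8)^{2(\tau-n)}$. The bound of \citet{Gab} is $2^{\tau(\tau-1)/2}(n+1)^\tau$.
\end{remark}

The three theorems are proved in turn. The proof of Theorem~\ref{thm:general} does not use the other two.

\section{Proof of Theorem~\ref{thm:which}}

The case $k=1$ is trivial, so let $n=k-1\ge1$. Write $f=\sum_ie^{g_i}$, where $g_i$ is a quadratic polynomial with $\nabla g_i=b_i-A_ix$ and $A_i=\Sigma_i^{-1}$. For $z\in\C^n$ put $z_k=1$ and
\[
A(z)=\sum_{i=1}^kz_iA_i,\qquad
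\xi(z)=A(z)^{-1}\sum_{i=1}^kz_ib_i,\qquad
R_i(z)=(g_i-g_k)(\xi(z)).
\]
The map $\xi$ is the ridgeline parametrization of \citet{RL}.

Let $x^*$ be a critical point, and let $z_i^*=e^{(g_i-g_k)(x^*)}>0$. Then $A(z^*)\succ0$, so $\xi$ is holomorphic near $z^*$. Near $(x^*,z^*)$ consider the equations
\[
x=\xi(z),\qquad \log z_i=(g_i-g_k)(x)\quad(1\le i\le n).
\]
Eliminating $z$ by the second group leaves $\nabla f=0$, up to an invertible matrix factor. Eliminating $x$ by the first group leaves $\Phi=0$, where
\begin{equation}\label{eq:Phi}
\Phi_i(z)=\log z_i-R_i(z),\qquad 1\le i\le n.
\end{equation}
Both eliminations preserve the local algebra. Hence
\begin{equation}\label{eq:same}
\mult(f,x^*)=\dim_\C\mathcal O_{z^*}/(\Phi_1,\dots,\Phi_n).
\end{equation}

To see that this is finite, we run the argument of \citet{Wang}, \citet{Okuno} and \citet{AR} on a complex arc. If $z^*$ is not an isolated zero, then $\Phi$ vanishes on a nonconstant holomorphic arc $z(t)$. Among the functions $\log z_i(t)$, choose a maximal family $y_1,\dots,y_s$ that is $\mathbb Q$-linearly independent modulo constants. Then $s\ge1$, and Theorem~3 of \citet{Ax} states that the field $\C(y_1,\dots,y_s,e^{y_1},\dots,e^{y_s})$ has transcendence degree at least $s+1$ over $\C$. However, each $z_i(t)$ is algebraic over $\C(e^{y_1},\dots,e^{y_s})$, and therefore so is $\log z_i(t)=R_i(z(t))$. The transcendence degree is thus at most $s$, a contradiction.

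For the converse, let $h$ have a critical point of multiplicity $m<\infty$ at $0$. By Tougeron's finite determinacy theorem \citep[Section~6]{AGV}, any analytic germ with the same $(m+1)$-jet as $h$ differs from $h$ by an analytic change of coordinates.

Let $\mathcal C$ be the convex cone generated by the $(m+1)$-jets at $0$ of the functions $E_\mu(x)=e^{\mu^\top x-|x|^2/2}$, $\mu\in\R^d$. These jets span the jet space. If a nonzero linear functional $\ell$ is nonnegative on $\mathcal C$, then $\mu\mapsto\ell(E_\mu)$ is a nonzero nonnegative polynomial. The mean of $E_\mu$ over a standard Gaussian $\mu$ is the constant function $1$, so $\ell(1)>0$. Hence $1$ is an interior point of $\mathcal C$. For a large constant $C$, the jet of $C+h$ therefore lies in $\mathcal C$, and so it is the jet of a homoscedastic mixture. \qed

\section{Proof of Theorem~\ref{thm:size}}

\paragraph{Upper bounds.}
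By the adjugate formula, $R_i$ is a polynomial of degree at most $2d$ divided by $(\det A)^2$. So Theorem~\ref{thm:general} applies to \eqref{eq:Phi} at $z^*$, with $\Delta=z_1\cdots z_n(\det A)^3$ and $\delta=3d+n$. Since $\delta+n\le5kd$, the first upper bound follows from \eqref{eq:same}.

In the homoscedastic case, $R_i$ is an affine function divided by $z_1+\dots+z_k$. We may then take $\Delta=z_1\cdots z_n(z_1+\dots+z_k)^2$, for which $\delta+n=2k$.

\paragraph{Lower bounds.}
Take nodes $t_1,\dots,t_q\in[0,1)$ and weights $\omega_1,\dots,\omega_q>0$. Put $c_{ii}=k-1$, and $c_{ij}=-1$ for $i\ne j$. For $x=(x_{il})\in\R^{kq}$ define
\[
g_j(x)=\sum_{i=1}^k\sum_{l=1}^q
\Bigl(\sqrt{2\omega_l/k}\;c_{ij}x_{il}-\tfrac12(1+t_lc_{ij})x_{il}^2\Bigr),
\qquad f=\sum_{j=1}^ke^{g_j}.
\]
This is a Gaussian mixture, because $1+t_lc_{ij}>0$. For $p$ in the open probability simplex, set $u_i=kp_i-1=\sum_jc_{ij}p_j$ and
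\[
\mathcal L(x,p)=\sum_jp_j\bigl(g_j(x)-\log p_j\bigr).
\]
For fixed $x$, this function has a nondegenerate maximum in $p$, with value $\log f(x)$. For fixed $p$, it has a nondegenerate maximum in $x$, with value
\begin{equation}\label{eq:dual}
\log k-\frac1k\sum_{i=1}^k\psi(u_i),\qquad
\psi(u)=u^2\Bigl(\int_0^1\frac{1-t}{1+tu}\,dt-\sum_{l=1}^q\frac{\omega_l}{1+t_lu}\Bigr).
\end{equation}
Here we used $\sum_iu_i=0$ and $(1+u)\log(1+u)-u=u^2\int_0^1(1-t)(1+tu)^{-1}dt$.

The point $x=0$, $u=0$ is critical for $\mathcal L$. Eliminating either block of variables preserves the local algebra. Hence $\mult(f,0)$ equals the multiplicity at $0$ of $\sum_i\psi(u_i)$ on the hyperplane $\sum_iu_i=0$.

If $d<k$, the first lower bound is trivial. Otherwise let $q=\lfloor d/k\rfloor$, and use the $q$-point Gauss quadrature rule for the measure $(1-t)\,dt$ on $[0,1]$. This rule is exact up to degree $2q-1$ and underestimates the integral of $t^{2q}$. So
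\[
\psi(u)=cu^{2q+2}+O(u^{2q+3}),\qquad c>0.
\]
By \eqref{eq:dual}, $\log f(x)\le\log k=\log f(0)$ near $0$, so $0$ is a mode. The $k-1$ partial derivatives of $\sum_i\psi(u_i)$ on the hyperplane vanish to order at least $2q+1$. An intersection multiplicity is at least the product of the orders of the equations, so $\mult(f,0)\ge(2q+1)^{k-1}$. Multiplying $f$ by a standard Gaussian in the remaining $d-kq$ variables changes neither conclusion.

Finally, take $q=1$, $t_1=0$ and $\omega_1=1/2$. The mixture is then homoscedastic, and its centers form a regular simplex, a configuration studied by \citet{EFR}. Now $\psi(u)=O(u^3)$, so $\mult(f,0)\ge2^{k-1}$. \qed

\section{Proof of Theorem~\ref{thm:general}}

Let $m$ be the multiplicity in question. Fix a closed ball $B$ centered at $0$ such that, on a neighborhood of $B$, the map $\Phi$ is holomorphic, $\Delta\ne0$, and $0$ is the only zero of $\Phi$. Then $m$ is the topological degree of $\Phi/|\Phi|$ on any sphere $|z|=\rho$ in $B$ \citep[Section~5]{AGV}.

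We borrow from \citet{GK} the idea of a generic polynomial perturbation. For a polynomial map $P:\C^n\to\C^n$ of degree at most $n+1$, put
\[
\Psi=\Phi+P,\qquad T=\Delta\cdot D\Psi.
\]
The entries of $T$ are polynomials of degree at most $\delta+n$. We first find a few polynomial maps of low degree that detect the kernel of $D\Psi$. We then use them to build a polynomial map of topological degree $m$.

\subsection{Detecting the kernel}

\begin{lemma}\label{lem:detect}
There are $s\le(n+1)^3$ vector-valued polynomials $H_1,\dots,H_s$ on $\C^n$, of degree at most $K=(n+1)^3(\delta+n)$ and with coefficients polynomial in those of $P$, such that the following holds for almost every $P$:
\begin{equation}\label{eq:detect}
z\in B,\ \ v\ne0,\ \ T(z)v=0
\quad\Longrightarrow\quad
H_j(z)=0\ \text{ and }\ DH_j(z)v\ne0\ \text{ for some }j.
\end{equation}
\end{lemma}

No bound on the number of components of $H_j$ is needed.

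\begin{proof}
We recall the Boardman symbol of $\Psi$ at $z$. Let $\mathcal J_0\subset\mathcal O_z$ be the ideal generated by the components of $\Psi-\Psi(z)$. Given $\mathcal J_{a-1}$, let $n-i_a$ be the rank at $z$ of the Jacobian matrix of a set of generators. Form $\mathcal J_a$ by adjoining the minors of size $n-i_a+1$ of that matrix. These ideals are proper and do not depend on the chosen generators, and $n\ge i_1\ge i_2\ge\dots\ge0$.

We use the theorem of \citet{Boardman} in its complex form; see \citet{Mather} and \citet[Section~2]{AGV}. It states that $I=(i_1,\dots,i_r)$ depends only on the $r$-jet, and that the $r$-jets with a given $I$ form a submanifold of codimension
\[
\nu(I)=i_1N(i_1,\dots,i_r)-\sum_{a=2}^r(i_{a-1}-i_a)N(i_a,\dots,i_r).
\]
Here $N(i_1,\dots,i_r)$ counts the nonzero integer sequences $j_1\ge\dots\ge j_r\ge0$ with $j_a\le i_a$ for all $a$.

\smallskip\noindent\emph{Symbols of a generic perturbation.}
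Since $N(i_a,\dots,i_r)\le N(I)$, we have $\nu(I)\ge i_rN(I)$. So $\nu(I)\ge N(I)\ge r$ whenever $i_r\ge1$. For $r\le n+1$, the map sending $(z,P)$ to the $r$-jet of $\Psi$ at $z$ is a submersion. By a dimension count, almost every $P$ therefore avoids, throughout $B$, all symbols of length at most $n+1$ with $\nu(I)>n$.

Call a nonempty nonincreasing sequence $I$ of positive integers \emph{admissible} if $N(I)\le n$. For almost every $P$, the symbol at each point of $B$ where $T$ is singular consists of an admissible sequence followed by zeros.

\smallskip\noindent\emph{The number of admissible sequences.}
Split $I$ into maximal runs of equal entries. Let the $c$th run have length $l_c$ and be followed by a drop of $e_c$, the last drop being to zero. These pairs determine $I$. On a run with value $i$, we may choose the $j_a$ to be any nonincreasing sequence in $[i-e_c,i]$, independently of the other runs. There are $\binom{l_c+e_c}{l_c}\ge l_ce_c+1$ such choices. Hence
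\begin{equation}\label{eq:runs}
\prod_c(l_ce_c+1)\le N(I)+1\le n+1.
\end{equation}
Moreover,
\[
\sum_{l,e\ge1}(le+1)^{-3}\le\sum_{a\ge1}\frac{a}{(a+1)^3}=\zeta(2)-\zeta(3)<\frac12.
\]
So the sum of $\prod_c(l_ce_c+1)^{-3}$ over all nonempty lists of pairs is less than $1$. By \eqref{eq:runs}, there are at most $(n+1)^3$ admissible sequences.

\smallskip\noindent\emph{Generators of low degree.}
Fix an admissible $I=(i_1,\dots,i_r)$ and put $i_0=n$. We define finite sets of polynomials $\emptyset=\mathcal G_0\subset\dots\subset\mathcal G_r$. Let $\mathcal R_a$ consist of the rows of $T$ and the gradients of the elements of $\mathcal G_a$. To obtain $\mathcal G_a$, add to $\mathcal G_{a-1}$ all maximal minors of all matrices with rows $V_1,\dots,V_{n-i_a},V$, where
\begin{equation}\label{eq:rows}
V\in\mathcal R_{a-1},\qquad
V_j\in\mathcal R_{b-1}\quad\text{for }n-i_{b-1}<j\le n-i_b,\quad 1\le b\le a.
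\end{equation}
Let $H_I$ be the vector of all elements of $\mathcal G_r$.

Suppose that the symbol at $z$ is $I$ followed by zeros. We claim that $\mathcal G_a$ and $\Psi-\Psi(z)$ generate $\mathcal J_a$. Assume this for smaller indices. For $b\le a$, the rows in $\mathcal R_{b-1}$ then form the Jacobian matrix of generators of $\mathcal J_{b-1}$, up to the unit $\Delta$. They therefore have rank $n-i_b$ at $z$. In particular, the new minors belong to $\mathcal J_a$. We can also choose $V_1,\dots,V_{n-i_a}$ as in \eqref{eq:rows} so that they are independent at $z$. Over a local ring, if a matrix has an invertible minor, then the minors bordering it generate the ideal of all minors one size larger; this follows from the Schur complement. The claim is proved.

Since $\mathcal J_r$ is proper, $H_I(z)=0$. Since $i_{r+1}=0$, the rows of $T(z)$ and $DH_I(z)$ together have rank $n$. This gives \eqref{eq:detect}.

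It remains to bound the degrees. By \eqref{eq:rows}, the polynomials in $\mathcal G_a$ and $\mathcal R_a$ have degree at most $K_a$, where
\[
K_0=\delta+n,\quad W_0=0,\qquad
W_a=W_{a-1}+(i_{a-1}-i_a)K_{a-1},\quad K_a=K_{a-1}+W_a.
\]
Note that $W_a\le K_a$, and that $W_a$ is constant along a run. A run of length $l$ that is preceded by a drop of $e$ therefore multiplies $K_a$ by at most $1+l(1+e)\le(1+l)(1+e)$. The first run is preceded by a drop of at most $n$. By \eqref{eq:runs},
\[
\frac{K_r}{K_0}\le(n+1)\prod_c(1+l_c)(1+e_c)\le(n+1)\prod_c(l_ce_c+1)^2\le(n+1)^3.\qedhere
\]
\end{proof}

\subsection{A polynomial map of the same topological degree}

\citet[Section~3]{Milnor} observed that the gradients of two nonnegative polynomials cannot point in opposite directions near a common zero. Applied to $|\Psi|^2$ and $|z|^2$, this suggests replacing $\Psi(z)$ by $(D\Psi(z)^*)^{-1}z$, which involves only the rational Jacobian matrix. That expression is undefined where $D\Psi$ is singular, and we use Lemma~\ref{lem:detect} to regularize it. The estimate \eqref{eq:gain} below is in the spirit of the subelliptic multipliers of \citet{Kohn}.

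For $\eps>0$ define the Hermitian matrix
\[
Q(z)=T^*T+\sum_{j=1}^s\frac{\eps^2}{|H_j|^2+\eps^2}\,(DH_j)^*DH_j.
\]
If $P$ satisfies \eqref{eq:detect}, then $Q$ is positive definite on $B$, and we put
\[
\sigma(z)=D\Psi(z)\,Q(z)^{-1}z.
\]
Let $\theta(\eps)$ be the minimum over $B$ of the least eigenvalue of $Q$. For each such $P$ there is $\gamma>0$ with
\begin{equation}\label{eq:gain}
\sqrt{\theta(\eps)}/\eps\ge\eps^{-\gamma}\qquad\text{for all small }\eps.
\end{equation}
Indeed, $\theta$ is semialgebraic, so it suffices to show that $\theta(\eps)/\eps^2\to\infty$. If this fails, there are $\eps_a\to0$, points $z_a\to z$ in $B$, and unit vectors $v_a\to v$ such that
\[
|T(z_a)v_a|^2\le C\eps_a^2,\qquad
|DH_j(z_a)v_a|^2\le C\bigl(|H_j(z_a)|^2+\eps_a^2\bigr)\quad\text{for all }j.
\]
In the limit $T(z)v=0$, and $DH_j(z)v=0$ whenever $H_j(z)=0$. This contradicts \eqref{eq:detect}.

\begin{lemma}\label{lem:degree}
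There are $P$ satisfying \eqref{eq:detect}, $\eps>0$, and a sphere $|z|=\rho$ in $B$ on which $\sigma$ does not vanish and $\sigma/|\sigma|$ has topological degree $m$.
\end{lemma}

\begin{proof}
Call $z\in B$ \emph{bad} if $Q(z)\succ0$ and $\sigma(z)=-\lambda\Psi(z)$ for some $\lambda\ge0$. This condition on $(P,\eps,z)$ is definable in the o-minimal structure $\R_{\mathrm{an}}$. We use definable choice and cell decomposition in that structure \citep{DM}.

Choose a point $z(\rho)$, definably in $(P,\eps,\rho)$, that is bad and has norm $\rho$ whenever such a point exists. There is an integer $L$, \emph{independent of $P$ and $\eps$}, such that fewer than $L$ break points divide the range of $\rho$ into intervals with the following property. On each interval $z(\rho)$ is $C^1$, and the function $|\Psi(z(\rho))|$ is monotone, as are the real and imaginary parts of all components of all $H_j(z(\rho))$.

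Next choose radii $\rho_0>\dots>\rho_{2L}>0$, smaller than the radius of $B$, such that
\begin{equation}\label{eq:radii}
\max_{|z|=\rho_{i+1}}|\Phi|<\min_{|z|=\rho_i}|\Phi|\qquad(0\le i<2L).
\end{equation}
Then fix $P$ satisfying \eqref{eq:detect} and so small that \eqref{eq:radii} holds for $\Psi$, and that $|P|<|\Phi|$ on the shell $\rho_{2L}\le|z|\le\rho_0$. On every sphere in this shell, $\Psi/|\Psi|$ has degree $m$. If one of these spheres has no bad point, then the straight homotopy from $\Psi$ to $\sigma$ avoids zero on it, and the lemma follows.

Suppose instead that, for arbitrarily small $\eps$, each of these spheres has a bad point. For each such $\eps$, some closed interval $[\rho_{i+1},\rho_i]$ contains no break point. On that interval $|\Psi(z(\rho))|$ is monotone, and hence nondecreasing by \eqref{eq:radii}. Put $v=Q^{-1}z$, and let a prime denote $d/d\rho$ along the curve. Differentiating $|z|^2=\rho^2$ gives
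\[
\rho=\operatorname{Re}\langle Qv,z'\rangle
=-\frac{\lambda|\Delta|^2}{2}\bigl(|\Psi|^2\bigr)'
+\sum_j\frac{\eps^2\operatorname{Re}\langle DH_jv,H_j'\rangle}{|H_j|^2+\eps^2}.
\]
The first term on the right is nonpositive. By the Cauchy--Schwarz inequality, the sum is at most $\eps\Lambda\langle Qv,v\rangle^{1/2}$, where
\[
\Lambda^2=\sum_j\frac{|H_j'|^2}{|H_j|^2+\eps^2},
\qquad
\langle Qv,v\rangle=\langle z,Q^{-1}z\rangle\le\frac{\rho^2}{\theta(\eps)}.
\]
By \eqref{eq:gain}, it follows that $\Lambda\ge\eps^{-\gamma}$ on the whole interval.

On the other hand, $\Lambda\le\sum_g|g'|/\sqrt{g^2+\eps^2}$, where $g$ runs over the real and imaginary parts of the components of the $H_j(z(\rho))$. Each $g$ is monotone and is bounded by a constant $C$ independent of $\eps$. Integrating, we obtain
\[
(\rho_i-\rho_{i+1})\,\eps^{-\gamma}\le\sum_g2\operatorname{arsinh}(C/\eps)=O\bigl(\log(1/\eps)\bigr).
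\]
The radii do not depend on $\eps$, so this is impossible for small $\eps$.
\end{proof}

To finish the proof, take $P$, $\eps$ and $\rho$ from Lemma~\ref{lem:degree}, and let $\Pi=\prod_j(|H_j|^2+\eps^2)$. The entries of $\Pi Q$ are polynomials in $(z,\bar z)$ of degree at most $2(s+1)K$. Hence
\[
S(z)=\overline{\Delta(z)}\;T(z)\operatorname{adj}(\Pi Q)(z)\,z
\]
is a polynomial map $\R^{2n}\to\R^{2n}$ of degree at most
\[
E=2n(s+1)K\le2(n+1)^7(\delta+n).
\]
On $B$ it is a positive multiple of $\sigma$, so it has topological degree $m$ on the sphere $|z|=\rho$. A small regular value of $S$ therefore has at least $m$ preimages, all of them nondegenerate. B\'ezout's theorem gives $m\le E^{2n}$. \qed

\section{Conclusion}

Finite multiplicity is the only restriction on a singularity of a Gaussian mixture. With $k$ components the multiplicity can be exponential in $k$, and it never exceeds $(kd)^{O(k)}$. In the homoscedastic case, a factor $\log k$ remains between the exponents of the two bounds. Our estimates are local, and we do not know whether the total number of critical points satisfies a bound of the same form.

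\section*{Declaration of AI use}
This paper, including its proofs, was produced by an AI system.

\end{document}
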